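\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assump}[thm]{Assumption}
\newtheorem{defi}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Depth Costs No Width: Training Residual Networks\\ of Arbitrary Depth at Nearly Linear Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Luo and Yip proved that gradient flow trains a residual network (ResNet) of depth $L$ on $n$ samples to accuracy $\eps$ when the width is of order $(n/\lambda_0)^{3+\gamma}L^2\ln^2(1/\eps)$, where $\lambda_0$ is the least eigenvalue of a Gram matrix of the data. They conjectured that the width need not depend on $L$. We prove this conjecture and at the same time lower the exponent from three to one. Under their assumptions, width $(n/\lambda_0)^{1+\gamma}$ gives their rate of convergence for every depth and for all time. No smaller exponent works uniformly in the depth. The result extends to gradient descent and stochastic gradient descent with step sizes independent of the depth. The proof combines a martingale along the skip connections with a dimension-free bound on Gaussian neighborhoods of polynomial sublevel sets.
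\end{abstract}

\section{Introduction}
Neural networks trained by Gradient Descent (\textbf{GD}) or Stochastic Gradient Descent (\textbf{SGD}) routinely fit their training data, although the loss is not convex. The Neural Tangent Kernel (\textbf{NTK}) \cite{JGH} explains this for wide networks: as long as the kernel stays positive definite, the loss decays exponentially. The quantitative question is how wide the network has to be.

For the Residual Network (\textbf{ResNet}) \cite{He}, whose purpose is to make great depth trainable, the answer ought not to deteriorate with the depth $L$. Li, Luo and Yip \cite{LLY} studied the ResNet of Du et al.\ \cite{Du}, with standard Gaussian initialization and all layers trained. Using the neural tangent hierarchy of Huang and Yau \cite{HY}, they showed that the empirical risk obeys
\begin{equation}\label{eq:rate}
R_S(\theta_t)\le R_S(\theta_0)\exp\Big(-\frac{\lambda t}{n}\Big),\qquad \lambda=\frac34\lambda_0,
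\end{equation}
until it reaches accuracy $\eps$, provided that the width satisfies
\begin{equation}\label{eq:old}
m=\Omega\big((n/\lambda_0)^{3+\gamma}L^2\ln^2(1/\eps)\big).
\end{equation}
Here $\lambda_0$ is the eigenvalue in Definition \ref{def:lambda}. In \cite[Section 6]{LLY} they conjectured that the dependence on $L$ can be removed, and they asked for an extension to SGD.

We keep their network, initialization and hypotheses, and prove \eqref{eq:rate} for all $t\ge0$ and all $L\ge1$ as soon as
\[
m\ge C_\gamma\,(n/\lambda_0)^{1+\gamma}.
\]
The exponent $\gamma>0$ is arbitrary, and $C_\gamma$ depends only on $\gamma$ and the activation. We point out the following.
\begin{itemize}
\item The width, the rate and the failure probability do not depend on $L$, even logarithmically. The inputs and labels are deterministic and arbitrary (Corollary \ref{cor:main}).
\item The exponent $1$ is optimal among bounds that hold at every depth (Proposition \ref{prop:lower}).
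\item The same width suffices for GD and SGD (Theorem \ref{thm:sgd}).
\item For softplus, sigmoid and tanh, which fall outside the hypotheses of \cite{LLY}, we also obtain widths independent of $L$. They are $\mathcal O(n\ln^6n)$ for incoherent inputs, and quadratic in $n/\lambda_0$ up to logarithms for arbitrary inputs.
\end{itemize}

We do not try to show that the kernel stays close to its initial value. We bound its least eigenvalue directly, on a whole ball of parameters that contains the trajectory.

Section \ref{sec:related} reviews earlier work and Section \ref{sec:prelim} fixes the setting. Section \ref{sec:main} states the results, Section \ref{sec:tech} explains the method, and Section \ref{sec:disc} lists open questions. The complete proofs are in the Appendix.

\section{Related Works}\label{sec:related}
Global convergence for ResNets of width polynomial in $n$ and $L$ goes back to \cite{Du,ALS}. The bound of \cite{Du} is quartic in $n$, and \cite{LLY}, the work closest to ours, made it cubic. For ReLU ResNets, Zhang et al.\ \cite{Zhang} obtained a rate independent of the depth at a width that is a high power of $n$. Frei, Cao and Gu \cite{FCG} obtained a logarithmic dependence on $L$ for classification under a separability assumption.

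Linear or smaller widths are known when the initialization is modified. This is the case in \cite{NM,Ng} and, for random inputs at fixed depth, in \cite{BAM}. Marion et al.\ \cite{Marion} reach linear width for deep ResNets with weight-tied branches that vanish at initialization, assuming small labels. Tsipory et al.\ \cite{Tsipory} add Langevin noise to the training of a network of fixed depth. They then transfer a tail bound for the NTK from initialization to later times by a change of measure. We also start from such a tail bound, but our dynamics has no added noise.

The preprint \cite{Gulcu} announces width $\Omega(n)$, independent of the depth, for the present architecture with a frozen output layer. Its lower bound on the Jacobian factors an expectation as if the back-propagated vectors were independent of the first weight matrix. They depend on that matrix through the hidden layers, so we could not verify the argument, and we do not use it.

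Several of our tools have known origins. Deducing convergence from a Polyak--\L{}ojasiewicz inequality on a ball is standard \cite{OS,LZB}, and the kernel of the output layer is the one used in \cite{LLY,Ng}. Truncated second moments belong to the small-ball method \cite{KM}, and Gaussian smoothing followed by a change of measure is the PAC-Bayesian device used, for instance, in \cite{Ol}. Proposition \ref{prop:slice} is modeled on the Gaussian kinematic formula \cite{Taylor}, which relates tube volumes to critical points of Gaussian fields. Its use of B\'ezout's theorem follows the literature on tubes around algebraic sets; see \cite{Lotz}. A dimension-free bound on the Gaussian surface area of polynomial sublevel sets is due to Kane \cite{Kane}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_\F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest modulus of an entry. The closed Euclidean ball is $\Ball(w,\rho)$, and $S^j\subset\R^{j+1}$ is the unit sphere. The positive constants $c,C$ depend only on the activation and may change from line to line. Any further dependence is shown by a subscript. We assume $m\ge3$ throughout.

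We use the following standard facts. The unit ball and the unit sphere of $\R^k$ have $\eta$-nets with at most $(1+2/\eta)^k$ points. If $g$ is a standard Gaussian vector and $F$ is $K$-Lipschitz, then $\E e^{s(F(g)-\E F(g))}\le e^{s^2K^2/2}$. The Poincar\'e inequality states that $\operatorname{Var}F(g)\le\E\|\nabla F(g)\|^2$. Hypercontractivity states that $\|Q(g)\|_{L^4}\le3^{k/2}\|Q(g)\|_{L^2}$ for polynomials $Q$ of degree at most $k$. A standard Gaussian $m\times m$ matrix has expected norm at most $2\sqrt m$.

\subsection{Problem Setup}
The samples are $(x_i,y_i)\in\R^d\times\R$, $1\le i\le n$. The weights are $W=(W^{[1]},\dots,W^{[L]})$, with $W^{[1]}\in\R^{m\times d}$ and $W^{[l]}\in\R^{m\times m}$ for $l\ge2$, together with $a\in\R^m$. Starting from $x_i^{[0]}=x_i$, the ResNet of \cite{Du,LLY} has preactivations $h_i^{[l]}=W^{[l]}x_i^{[l-1]}$ and layers
\begin{equation}\label{eq:net}
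x_i^{[1]}=\sqrt{\frac{c_\sigma}{m}}\,\sigma(h_i^{[1]}),\qquad
x_i^{[l]}=x_i^{[l-1]}+\frac{c_\res}{L\sqrt m}\,\sigma(h_i^{[l]})\quad(2\le l\le L).
\end{equation}
Here $0<c_\res<1$ and $c_\sigma^{-1}=\E\sigma(\chi)^2$, where $\chi\sim\mathcal N(0,1)$. With $\beta_1=\sqrt{c_\sigma}$ and $\beta_l=c_\res/L$ for $l\ge2$, this reads $x_i^{[l]}=m^{-1/2}\sum_{j\le l}\beta_j\sigma(h_i^{[j]})$. We write $h(W)$ for the list of all $nmL$ preactivations.

For $\theta=(W,a)$, the outputs and the empirical risk are
\[
f_i(\theta)=a^\T x_i^{[L]},\qquad R_S(\theta)=\frac1{2n}\|f(\theta)-y\|^2.
\]
All entries of $\theta_0=(W_0,a_0)$ are independent $\mathcal N(0,1)$ variables. Continuous time GD is the flow $\partial_t\theta_t=-\nabla R_S(\theta_t)$.

To measure the size of the weights, put $\omega_1(W)=\max_i\|W^{[1]}x_i\|/\sqrt m$ and $\omega_l(W)=\|W^{[l]}\|/\sqrt m$ for $l\ge2$. We use the two seminorms
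\[
[W]_{\max}=\max_l\omega_l(W),\qquad
[W]_\av=\max\Big\{\omega_1(W),\Big(\frac1L\sum_{l\ge2}\omega_l(W)^2\Big)^{1/2}\Big\}.
\]
For unit inputs, $[W]_\av\le[W]_{\max}\le\|W\|_\F/\sqrt m$.

\subsection{Neural Tangent Kernel}
The NTK is the matrix $\mathcal K_\theta=(\langle\nabla f_i,\nabla f_j\rangle)_{i,j}$. It is a sum of positive semidefinite matrices, one for each layer. Let $X(W)\in\R^{m\times n}$ have columns $x_i^{[L]}$. The output layer contributes $\mathcal G^{[L+1]}(W)=X(W)^\T X(W)$, and therefore
\begin{equation}\label{eq:PL}
\|\nabla R_S(\theta)\|^2=\frac1{n^2}(f-y)^\T\mathcal K_\theta(f-y)\ge\frac2n\lambda_{\min}\big(\mathcal G^{[L+1]}(W)\big)R_S(\theta).
\end{equation}

\section{Main Results}\label{sec:main}
\subsection{Activation function and input samples}
\begin{assump}\label{as:act}
The activation $\sigma:\R\to\R$ is not identically zero. For some $r\in(0,1]$ it extends holomorphically to the strip $|\operatorname{Im}z|<2r$, and $\sigma'$ is bounded there.
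\end{assump}

Softplus, sigmoid, tanh and GELU satisfy this assumption. The hypothesis of \cite[Section 4.1]{LLY} is stronger, since it requires
\begin{equation}\label{eq:LLY}
\sup_{z\in\R}|\sigma^{(j)}(z)|\le1\qquad\text{for every }j\ge1.
\end{equation}
By Taylor expansion, \eqref{eq:LLY} makes $\sigma$ entire with $|\sigma'(z)|\le e^{|\operatorname{Im}z|}$. It holds for $\sin z$ and $(z+\sin z)/2$. It fails for softplus and sigmoid, which are given as examples in \cite{LLY} but are not entire. This is our reason for working under Assumption \ref{as:act}.

\begin{assump}\label{as:data}
We have $\|x_i\|=1$ and $|y_i|\le1$ for all $i$, and the number $\lambda_0$ defined below is positive.
\end{assump}

Both assumptions are in force from now on.

\subsection{Gram Matrices}
Let $K^{[0]}=(\langle x_i,x_j\rangle)_{i,j}$, and let $w,w'$ be independent standard Gaussian vectors in $\R^d$.

\begin{defi}\label{def:lambda}
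Let $\Sigma_{ij}=c_\sigma\operatorname{Cov}\big(\sigma(w^\T x_i),\sigma(w^\T x_j)\big)$ and $\lambda_0=\lambda_{\min}(\Sigma)$.
\end{defi}

This is the constant $\lambda_0$ of \cite[Appendix B.1]{LLY}. It does not depend on $L$, and $\lambda_0\le1$. It is positive whenever $\sigma$ is not a polynomial and no two inputs are parallel, as one sees from \eqref{eq:hermite}.

For a unit vector $v\in\R^n$, put
\[
z_v=\sqrt{c_\sigma/2}\,\sum_iv_i\big(\sigma(w^\T x_i)-\sigma(w'^\T x_i)\big),
\]
so that $\E z_v^2=v^\T\Sigma v\ge\lambda_0$. The next quantity records the level at which $z_v$ can be truncated without losing this bound.

\begin{defi}
Let $\kappa$ be the least number $\ge1$ such that $\E\min\{z_v^2,\kappa\lambda_0\}\ge0.99\lambda_0$ for all unit $v$.
\end{defi}

\begin{prop}\label{prop:kappa}
The following bounds hold.
\begin{enumerate}
\item[(i)] Under \eqref{eq:LLY}, $\kappa\le C_\gamma(n/\lambda_0)^\gamma$ for every $\gamma>0$.
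\item[(ii)] Suppose that $\sigma$ is not a polynomial, $n\ge2$, and $|\langle x_i,x_j\rangle|\le n^{-\alpha}$ for all $i\ne j$ and some $\alpha>0$. Then $\kappa\le C_\alpha$ and $\lambda_0\ge c_\alpha$.
\item[(iii)] In all cases, $\kappa\le C\|K^{[0]}\|/\lambda_0\le Cn/\lambda_0$.
\end{enumerate}
\end{prop}

\subsection{Convergence of Gradient Descent}
Our first theorem controls the kernel on a ball whose radius can be as large as $\sqrt{m/\kappa}$, up to logarithms.

\begin{thm}\label{thm:ball}
Let $\rho>0$ and $m\ge C\kappa\,(\rho^2+n/\lambda_0)\ln^6m$. For every $L\ge1$, with probability at least $1-\exp(-cm/(\kappa\ln m))$,
\[
\lambda_{\min}\big(\mathcal G^{[L+1]}(W)\big)\ge\frac38\lambda_0\qquad\text{for all }W\in\Ball(W_0,\rho).
\]
\end{thm}

\begin{thm}\label{thm:flow}
Let $\delta\in(0,1)$ and
\begin{equation}\label{eq:width}
m\ge C\kappa\,\frac n{\lambda_0}\,\ln\frac2\delta\,\ln^6m.
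\end{equation}
For every $L\ge1$, with probability at least $1-\delta$, continuous time GD converges to a point with zero risk, and
\begin{equation}\label{eq:decay}
R_S(\theta_t)\le R_S(\theta_0)\exp\Big(-\frac{3\lambda_0t}{4n}\Big)\qquad\text{for all }t\ge0.
\end{equation}
\end{thm}

Inserting Proposition \ref{prop:kappa} gives explicit widths.

\begin{cor}\label{cor:main}
Assume \eqref{eq:LLY} and let $\gamma>0$. If $m\ge C_\gamma(n/\lambda_0)^{1+\gamma}$, then for every $L\ge1$ the bound \eqref{eq:decay} holds with probability at least $1-\exp(-m^{c_\gamma})$.

Without \eqref{eq:LLY}, and for fixed $\delta$, it suffices that $m/\ln^6m\ge C_\delta(n/\lambda_0)^2$. In the setting of Proposition \ref{prop:kappa}(ii), it suffices that $m\ge C_{\alpha,\delta}\,n\ln^6n$.
\end{cor}

Next consider the iteration $\theta_{k+1}=\theta_k-\eta g_k$. For SGD with batch size $B$, the vector $g_k$ is the average of $(f_i-y_i)\nabla f_i$, evaluated at $\theta_k$, over $B$ fresh independent uniform indices $i$. We include GD, where $g_k=\nabla R_S(\theta_k)$, as the case $B=\infty$.

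\begin{thm}\label{thm:sgd}
Let $\delta\in(0,1)$, $m\ge C_\delta\,\kappa\,(n/\lambda_0)\ln^6m$ and $0<\eta\le c_\delta\min\{1,B\lambda_0/n\}$. For every $L\ge1$, with probability at least $1-\delta$,
\[
R_S(\theta_k)\le\frac8\delta\Big(1-\frac{3\eta\lambda_0}{8n}\Big)^kR_S(\theta_0)\qquad\text{for all }k\ge0.
\]
\end{thm}

A parameter count shows that $1+\gamma$ cannot be replaced by an exponent below $1$ in Corollary \ref{cor:main}.

\begin{prop}\label{prop:lower}
Suppose that $\sigma$ is not a polynomial, and let $\gamma\in(0,1)$. Let $n\ge C_\gamma$, $m=\lfloor n^{1-\gamma}\rfloor$ and $L\ge n^7$. There are samples with $\lambda_0\ge c_\gamma$, $\kappa\le C_\gamma$ and $y_i=\pm1$ such that, with probability at least $1/2$, continuous time GD has $R_S(\theta_0)\le C$ and $R_S(\theta_t)\ge1/32$ for all $t\le n^2$.
\end{prop}

We close this section by comparing with \cite{LLY}. The rate \eqref{eq:decay} is exactly \eqref{eq:rate}, and the probability in Corollary \ref{cor:main} has the same form as theirs. Relative to \eqref{eq:old}, (i) the factor $L^2$ disappears, as conjectured there; (ii) the powers of both $n$ and $1/\lambda_0$ drop from $3+\gamma$ to $1+\gamma$; and (iii) the width no longer depends on the accuracy.

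\section{Technique Overview}\label{sec:tech}
Let $M=\lfloor m/2\rfloor$, and define $P:\R^m\to\R^M$ by $(Pu)_k=(u_{2k-1}-u_{2k})/\sqrt2$. This map is a contraction and annihilates constant vectors. It therefore suffices to bound $\|PX(W)v\|$ from below for all unit $v$ and all $W$ near $W_0$. We use three tools.

\subsection{A Martingale along the Skip Connections}
The first layer separates the samples, and we must show that the later layers do not undo this. Given the past, each layer adds independent, identically distributed symmetric increments to the coordinates of $PXv$. Such increments can only damp the empirical characteristic function of these coordinates on average. This leads to the following bound, whose proof does not use the factor $1/L$ in \eqref{eq:net}.

\begin{prop}\label{prop:point}
Let $m\ge50$ and let $v$ be a unit vector. For standard Gaussian $W$,
\[
\Prob\big(\|PX(W)v\|\le0.66\sqrt{\lambda_0}\big)\le L\,e^{-cm/\kappa}.
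\]
\end{prop}

\subsection{From Balls to Random Slices}
A set of tiny Gaussian measure may still pass close to every point, so Proposition \ref{prop:point} alone says nothing about a ball. For a polynomial sublevel set of low degree, however, a ball can be replaced by a random slice of low dimension.

\begin{prop}\label{prop:slice}
Let $F$ be a real polynomial on $\R^p$ of degree at most $D$, where $D\ge1$. Let $g\in\R^p$ and $G\in\R^{p\times(J+1)}$ be standard Gaussian, where $J\ge0$. For all $\rho>0$ and $b\in\R$,
\[
\Prob\Big(\min_{\Ball(g,\rho)}F<b\Big)\le4e^{2(D+1)^2\rho^2}\Big[\Prob\Big(\min_{\tau\in S^J}F(G\tau)\le b\Big)+2^{-J}\Big].
\]
\end{prop}

It is essential that $p$ does not appear, because the number of weights grows with $L$.

\subsection{Polynomial Certificates}
Replacing $\sigma$ by a polynomial in each layer would produce a degree exponential in $L$. We instead expand the whole network around a randomly perturbed \emph{complex} point. Along a complex Brownian motion every preactivation is a local martingale, so all of them stay close to their starting values. Below, $\zeta=\xi+\mathrm i\xi'$, where $\xi,\xi'$ are independent standard Gaussian weights.

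\begin{prop}\label{prop:cert}
Let $m\ge C$, $n/\lambda_0\le m$ and $L\le m^3$. Put $\eps=c_0/\sqrt{\ln m}$, where $c_0\le0.01$ is a small constant, and fix a unit vector $v$. There are an open set $\U$ of complex weights and real polynomials $\Psi_Z$, $Z\in\U$, of degree at most $C\ln^2m$ and with coefficients continuous in $Z$, such that the following hold for all real $W$ with $[W]_{\max}\le4$.
\begin{enumerate}
\item[(a)] If $\Psi_Z(W)\le0.41$ for some $Z\in\U$, then $\|PX(W)v\|\le0.65\sqrt{\lambda_0}$.
\item[(b)] If $\|PX(W)v\|\le0.63\sqrt{\lambda_0}$, then with probability at least $1/2$ the point $Z=W+\eps\zeta$ lies in $\U$ and $\Psi_Z(W)<0.41$.
\end{enumerate}
\end{prop}

\subsection{Sketch of Proof}
Suppose that $\|PX(W)v\|$ is small at some $W\in\Ball(W_0,\rho)$. A polynomial certificate centered at $W+\eps\zeta$ detects this. Moving its center to $W_0+\eps\zeta$ costs a factor $e^{\rho^2/\eps^2}$ in probability. Given the new center, $W_0$ is still Gaussian, so Proposition \ref{prop:slice} replaces the ball by a slice of dimension about $m/(\kappa\ln m)$. Each point of the slice is a standard Gaussian network, and a net of the slice is small enough for Proposition \ref{prop:point}.

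This proves Theorem \ref{thm:ball} for $L\le m^3$. For larger $L$ the residual branches average out after applying $P$, and the case $L=1$ applies. Finally, \eqref{eq:PL} confines the trajectory to a ball with $\rho^2$ of order $n/\lambda_0$.

\section{Discussion}\label{sec:disc}
For the ResNet \eqref{eq:net} and the activations \eqref{eq:LLY}, the width needed for the rate \eqref{eq:decay} at every depth is $n^{1+o(1)}$ when $\lambda_0$ is of order one. The following questions remain open here.
\begin{itemize}
\item For softplus or sigmoid on arbitrary inputs, our bound on $\kappa$ gives only a quadratic width. We do not know the optimal exponent in that case.
\item Proposition \ref{prop:lower} concerns very deep networks and the dependence on $n$. It does not exclude a smaller width at a fixed depth, or a better dependence on $\lambda_0$.
\item Proposition \ref{prop:point} holds for any scaling of the branches and needs no smoothness. To treat ReLU or the scaling $1/\sqrt L$, one would need a substitute for Proposition \ref{prop:cert}.
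\end{itemize}

\appendix
\section{Estimates on the Network}
For standard Gaussian weights, concentration gives
\begin{equation}\label{eq:norms}
\Prob([W]_{\max}\ge3)\le(n+L)e^{-m/2},\qquad \Prob([W]_\av\ge3)\le(n+1)e^{-m/4}.
\end{equation}
For the second bound, note that $(L^{-1}\sum_{l\ge2}\|W^{[l]}\|^2)^{1/2}$ is $1$-Lipschitz, with mean at most $\sqrt{4m+1}\le\sqrt{5m}$.

Let $\Phi_W(u)$ be the output of layers $2,\dots,L$ when the first layer has value $u$. Let $\U$ be the set of complex weights with $[W]_{\max}<6$ whose preactivations, computed layer by layer, all have imaginary part in $(-r,r)$. The set $\U$ is open, and $h$ is holomorphic on it.

\begin{lem}\label{lem:stab}
Let $W,W'$ be real with $[W]_\av,[W']_\av\le6$.
\begin{enumerate}
\item[(a)] We have $\|x_i^{[l]}(W)\|\le C$ and $\|x_i^{[l]}(W)-x_i^{[l]}(W')\|\le C[W-W']_\av$.
\item[(b)] All layers in the computation of $\Phi_W(u)$ have norm at most $C(1+\|u\|)$, and
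\[
\|\Phi_W(u)-\Phi_{W'}(u')\|\le C\|u-u'\|+C(1+\|u\|)\frac{\|W-W'\|_\F}{\sqrt{Lm}}.
\]
This part needs no bound on $\omega_1$.
\item[(c)] The first and second derivatives of $x_i^{[L]}$ at $W$, in any direction $U$ with $\|U\|_\F=1$, have norm at most $C/\sqrt m$.
\item[(d)] On $\U$, for every complex direction $U$, we have $\|\partial_Uh_i^{[l]}\|\le C\sqrt m\,[U]_{\max}\le C\|U\|_\F$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $L^{-1}\sum_{l\ge2}\omega_l\le6$, nonnegative sequences satisfy the discrete Gronwall inequality
\begin{equation}\label{eq:gron}
e_l\le\Big(1+\frac{C\omega_l}L\Big)e_{l-1}+\frac{b_l}L\ \ (l\ge2)\quad\Longrightarrow\quad\max_le_l\le e^{6C}\Big(e_1+\frac1L\sum_{l\ge2}b_l\Big).
\end{equation}
For the norms of the layers, apply it with $b_l=C$, using $|\sigma(z)|\le C(1+|z|)$. For differences, apply it with $\omega_l(W')$ in place of $\omega_l$ and $b_l=C\omega_l(W-W')\|x^{[l-1]}(W)\|$. This proves (a) and (b).

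Denote derivatives in the direction $U$ by dots. For $l\ge2$ we have $\dot h^{[l]}=U^{[l]}x^{[l-1]}+W^{[l]}\dot x^{[l-1]}$. Hence \eqref{eq:gron}, with $e_1\le C\omega_1(U)$ and $b_l=C\omega_l(U)$, gives
\[
\|\dot x^{[l]}\|\le C[U]_{\max},\qquad\|\dot h^{[l]}\|\le C\sqrt m\,(1+\omega_l)[U]_{\max}.
\]
The same computation is valid on $\U$, which proves (d).

Now let $\|U\|_\F=1$. We have $\ddot h^{[1]}=0$ and $\ddot h^{[l]}=2U^{[l]}\dot x^{[l-1]}+W^{[l]}\ddot x^{[l-1]}$ for $l\ge2$. Layer $l$ adds $\beta_lm^{-1/2}\big(\sigma''(h^{[l]})(\dot h^{[l]})^2+\sigma'(h^{[l]})\ddot h^{[l]}\big)$ to $\ddot x$, with products taken entrywise. By Cauchy's estimate $\sigma''$ is bounded on $\R$. So \eqref{eq:gron} applies to $\|\ddot x^{[l]}\|$ with $e_1\le C/\sqrt m$ and $b_l=C(1+\omega_l^2)/\sqrt m$. This proves (c).
\end{proof}

\section{Gram Matrices at Random Initialization}
\subsection{Proof of Proposition \ref{prop:kappa}}
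Fix a unit $v$ and put $z=z_v/\|z_v\|_{L^2}$. Since $\E z_v^2\ge\lambda_0$, we have $\min\{z_v^2,K\lambda_0\}\ge\lambda_0\min\{z^2,K\}$ for every $K>0$. Suppose that $z=z'+z''$ with $\|z'\|_{L^4}\le A$ and $\|z''\|_{L^2}\le10^{-3}$, where $A\ge1$. From $(|z|-\sqrt K)_+\le|z''|+z'^2/\sqrt K$ we get
\[
\big\|\min\{|z|,\sqrt K\}\big\|_{L^2}\ge1-10^{-3}-A^2/\sqrt K.
\]
As $0.998^2>0.99$, such a decomposition for every $v$ implies $\kappa\le10^6A^4$.

For (iii), the gradient of $z_v$ in $(w,w')$ has squared norm at most $C\|K^{[0]}\|$. The Poincar\'e inequality for $z^2$ gives $\E z^4\le1+C\|K^{[0]}\|/\lambda_0$, and we take $z''=0$.

For (i) and (ii), let $\hat\sigma_j=\sqrt{c_\sigma/j!}\;\E\sigma^{(j)}(\chi)$ be the Hermite coefficients of $\sqrt{c_\sigma}\sigma$. Let $K_j$ be the $j$-th entrywise power of $K^{[0]}$. The component of $z_v$ of Hermite degree $j\ge1$ has squared norm $\hat\sigma_j^2\,v^\T K_jv$, and
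\begin{equation}\label{eq:hermite}
\Sigma=\sum_{j\ge1}\hat\sigma_j^2K_j .
\end{equation}
Take for $z'$ the part of $z$ of degree at most $k$. Hypercontractivity shows that
\begin{equation}\label{eq:tail}
\sum_{j>k}\hat\sigma_j^2\|K_j\|\le10^{-6}\lambda_0\quad\Longrightarrow\quad\kappa\le10^6\,9^k.
\end{equation}

Under \eqref{eq:LLY} the sum is at most $Cn/k!$. Choose the least $k\ge1$ with $k!\ge10^6Cn/\lambda_0$. Then $9^k\le C_\gamma((k-1)!)^\gamma\le C_\gamma(n/\lambda_0)^\gamma$, which proves (i).

In case (ii), Gershgorin's theorem gives $\|K_j-I\|\le1/2$ for $j\ge2/\alpha$. All $K_j$ are positive semidefinite, so $\lambda_0\ge\frac12\sum_{j\ge2/\alpha}\hat\sigma_j^2>0$. The hypothesis of \eqref{eq:tail} therefore holds for some $k$ depending only on $\sigma$ and $\alpha$.\qed

\subsection{Proof of Proposition \ref{prop:point}}
We first choose a frequency. Let $p(t)=1-\E\cos(tz_v)$, and let $t\sim\mathcal N(0,s^{-2})$ with $s^2=100\kappa\lambda_0$. Since $1-e^{-x}\ge0.99x$ on $[0,1/200]$,
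\[
\E_t\,p(t)=\E\big(1-e^{-z_v^2/(2s^2)}\big)\ge\frac{0.99}{2s^2}\E\min\{z_v^2,\kappa\lambda_0\}\ge\frac{0.49\lambda_0}{s^2}=\E_t\Big[0.48\lambda_0t^2+\frac{10^{-4}}\kappa\Big].
\]
We can thus fix $t\neq0$ with
\begin{equation}\label{eq:freq}
p:=p(t)\ge0.48\lambda_0t^2+10^{-4}/\kappa.
\end{equation}

Put $z^{[0]}=0$ and $z^{[l]}=\sqrt m\,P\sum_iv_ix_i^{[l]}\in\R^M$ for $l\ge1$. Let $U_l=\sum_{k\le M}(1-\cos tz_k^{[l]})$, and let $\E_l$ denote expectation given $W^{[1]},\dots,W^{[l-1]}$. Under $\E_l$, the increments $\xi_k=z_k^{[l]}-z_k^{[l-1]}$ are independent and identically distributed. Each is the difference of two independent copies of one random variable. Hence $\xi_k$ is symmetric and $\phi_l:=\E_l\cos t\xi_k\in[0,1]$. For $l=1$ the increments have the law of $z_v$, so $\phi_1=1-p$.

Let $\Delta_k=\cos tz_k^{[l-1]}-\cos tz_k^{[l]}$. Then $|\Delta_k|\le2|\sin(t\xi_k/2)|$, and
\[
\E_l\Delta_k=(1-\phi_l)\cos tz_k^{[l-1]},\qquad\E_l\Delta_k^2\le2(1-\phi_l).
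\]
Set $\vartheta=0.01$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
\[
\E_le^{-\vartheta\Delta_k}\le\exp\big(-\vartheta(1-\phi_l)(\cos tz_k^{[l-1]}-0.02)\big).
\]
Multiplying over $k$ yields
\[
\E_le^{-\vartheta U_l}\le\exp\big(-\vartheta[\phi_lU_{l-1}+(1-\phi_l)\,0.98M]\big).
\]
For $l=1$ the right side is $e^{-0.98\vartheta pM}$. For $l\ge2$ it is at most $e^{-\vartheta U_{l-1}}+e^{-0.98\vartheta M}$, by convexity. Since $p\le1$, we obtain $\E e^{-\vartheta U_L}\le Le^{-0.98\vartheta pM}$. By Markov's inequality and \eqref{eq:freq},
\[
\Prob(U_L\le0.97pM)\le Le^{-10^{-4}pM}\le Le^{-cm/\kappa}.
\]
Outside this event, $1-\cos x\le x^2/2$ and $M\ge0.49m$ give
\[
\|PX(W)v\|^2=\frac{\|z^{[L]}\|^2}m\ge\frac{2U_L}{t^2m}\ge2\cdot0.97\cdot0.48\cdot0.49\,\lambda_0>0.66^2\lambda_0.
\]
This proves the proposition.\qed

\section{From a Single Point to a Ball}
\subsection{Proof of Proposition \ref{prop:slice}}
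We may assume that $\nabla F$ never vanishes. Indeed, the polynomial $F(w)+\eta u$ on $\R^{p+1}$ has this property for $\eta>0$. The inequality for $F$ follows on letting $\eta\to0$, by Fatou's lemma on the left and the reverse Fatou lemma on the right.

At a point $w$, define
\[
\nu=\frac{\nabla F}{\|\nabla F\|},\qquad\Pi=I-\nu\nu^\T,\qquad A=\frac{\Pi\,\nabla^2F\,\Pi}{\|\nabla F\|},\qquad\alpha=\langle w,\nu\rangle.
\]
Let $w\in\R^p$, $\Xi_j\in\R^{p\times j}$ and $G_j\in\R^{p\times(j+1)}$ be independent and standard Gaussian. Put
\[
I_j=\E\Big[\mathbf 1_{\{F(w)\le b\}}\big|\det(\Xi_j^\T A\,\Xi_j-\alpha I)\big|\Big],\qquad q_j=\Prob\Big(\min_{\tau\in S^j}F(G_j\tau)\le b\Big),
\]
where the empty determinant is $1$.

\emph{Step 1: expansion of the tube.} A minimizer $w$ of $F$ on $\Ball(g,\rho)$ lies on the boundary and satisfies $g=w+\rho\nu(w)$. The map $w\mapsto w+\rho\nu(w)$ has Jacobian determinant $\det(I+\rho A)$. The Gaussian density at the image point is $e^{-\rho\alpha-\rho^2/2}$ times the density at $w$. By the area formula,
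\begin{equation}\label{eq:area}
\Prob\Big(\min_{\Ball(g,\rho)}F<b\Big)\le\E\Big[\mathbf 1_{\{F(w)\le b\}}|\det(I+\rho A)|\,e^{-\rho\alpha}\Big].
\end{equation}
Let $e_i(A)$ be the $i$-th elementary symmetric function of the eigenvalues of $A$. Diagonalizing $A$ and using the Cauchy--Binet formula gives $\E_\Xi\det(\Xi_i^\T A\,\Xi_i)=i!\,e_i(A)$. Expansion in principal minors then gives
\[
\E_\Xi\det(\Xi_j^\T A\,\Xi_j-\alpha I)=\sum_{i\le j}\binom ji\,i!\,e_i(A)(-\alpha)^{j-i}.
\]
Consequently
\[
\det(I+\rho A)\,e^{-\rho\alpha}=\sum_{j\ge0}\frac{\rho^j}{j!}\,\E_\Xi\det(\Xi_j^\T A\,\Xi_j-\alpha I),
\]
and the right side of \eqref{eq:area} is at most $\sum_j\rho^jI_j/j!$.

\emph{Step 2: counting critical points.} We claim that
\begin{equation}\label{eq:Ij}
I_j\le2(D+1)^j\,\E|\chi|^j\;q_j.
\end{equation}
This is clear for $j=0$. For $j\ge1$, let $\varphi(\tau)=F(G_j\tau)$, where $\tau=(\tau_0,\dots,\tau_j)$. On the hemisphere $H=\{\tau\in S^j:\tau_0>0\}$, let $V(\tau)\in\R^j$ consist of the last $j$ coordinates of the spherical gradient $\nabla\varphi-\langle\tau,\nabla\varphi\rangle\tau$.

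For $u\in\R^j$, the system $V(\tau)=u$, $\|\tau\|^2=1$ consists of $j$ equations of degree at most $D+1$ and one quadratic equation. By B\'ezout's theorem it has at most $2(D+1)^j$ nondegenerate solutions. The area formula gives, for every $\eta>0$,
\begin{equation}\label{eq:count}
\int_H\E\left[\frac{\mathbf 1_{\{\|V(\tau)\|\le\eta\}}}{\operatorname{vol}_j\Ball(0,\eta)}\,\mathbf 1_{\{\varphi(\tau)\le b\}}\,|\det dV(\tau)|\right]d\tau\le2(D+1)^jq_j.
\end{equation}

Fix $\tau\in H$, and let the columns of $E$ be an orthonormal basis of $\tau^\perp$. The last $j$ rows of $E$ form a matrix $E'$ with $|\det E'|=\tau_0$. The variables $w=G_j\tau$ and $\Xi=G_jE$ are independent and standard Gaussian. Moreover $z=\Xi^\T\nu(w)$ is standard Gaussian in $\R^j$ and independent of $(w,\Pi\Xi)$.

Condition on $(w,\Pi\Xi)$. Then $V(\tau)=\|\nabla F(w)\|E'z$ has density $(2\pi)^{-j/2}\|\nabla F(w)\|^{-j}/\tau_0$ at the origin. The quantity $|\det dV(\tau)|$ is continuous in $z$. At $z=0$ the point $\tau$ is critical, and in the basis $E$ the map $dV(\tau)$ is $E'$ times the spherical Hessian
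\[
\Xi^\T\nabla^2F(w)\,\Xi-\langle w,\nabla F(w)\rangle I=\|\nabla F(w)\|\,(\Xi^\T A\,\Xi-\alpha I).
\]
As $\eta\to0$, the conditional expectation of the integrand in \eqref{eq:count} therefore tends to
\[
(2\pi)^{-j/2}\,\mathbf 1_{\{F(w)\le b\}}\,|\det(\Xi^\T A\,\Xi-\alpha I)|.
\]
Fatou's lemma gives $\frac12\operatorname{vol}(S^j)(2\pi)^{-j/2}I_j\le2(D+1)^jq_j$. This is \eqref{eq:Ij}, because
\[
\frac{2(2\pi)^{j/2}}{\operatorname{vol}(S^j)}=\frac{2^{j/2}\,\Gamma(\frac{j+1}2)}{\sqrt\pi}=\E|\chi|^j.
\]

\emph{Step 3: summation.} The sequence $q_j$ is nondecreasing and bounded by $1$, so $q_j\le2^j(q_J+2^{-J})$ for all $j$. Hence
\[
\sum_j\frac{\rho^jI_j}{j!}\le2(q_J+2^{-J})\,\E e^{2(D+1)\rho|\chi|}\le4e^{2(D+1)^2\rho^2}(q_J+2^{-J}),
\]
as required.\qed

\subsection{Proof of Proposition \ref{prop:cert}}
The hypotheses give $nL\le m^4$ and $\sqrt n\le\sqrt{m\lambda_0}$. We begin by controlling the preactivations on a random complex disc.

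\begin{lem}\label{lem:disc}
Let $W$ be real with $[W]_{\max}\le4$. With probability at least $1/2$, for all complex $s$ with $|s|\le3\eps$,
\[
W+s\zeta\in\U\qquad\text{and}\qquad\|h(W+s\zeta)-h(W)\|_\infty\le r/8.
\]
\end{lem}

\begin{proof}
By induction on the layers, the set of $Z\in\U$ with $[Z]_{\max}\le5$ and $\|h(Z)-h(W)\|_\infty\le r/8$ is closed in the space of all complex weights. A continuous path therefore cannot leave $\U$ while it obeys these two bounds.

Let $(\zeta_t)_{0\le t\le1}$ be a complex Brownian motion with $\zeta_1=\zeta$. By L\'evy's maximal inequality and \eqref{eq:norms}, the event $\sup_t[\zeta_t]_{\max}\ge6$ has probability at most $4(n+L)e^{-m/2}$.

Fix $s$ with $|s|\le3\eps$. Stop the process $W+s\zeta_t$ when $[\zeta_t]_{\max}$ reaches $6$ or $\|h(W+s\zeta_t)-h(W)\|_\infty$ reaches $r/16$. The stopped process stays in $\U$. Each coordinate of $h$ is holomorphic, so by It\^o's formula its real and imaginary parts are continuous local martingales along this process. By Lemma \ref{lem:stab}(d), their quadratic variations are at most $C\eps^2$.

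A continuous local martingale with quadratic variation at most $Q$ moves by $u$ or more with probability at most $2e^{-u^2/(2Q)}$. The second stopping rule is thus triggered with probability at most $4m^5e^{-c/\eps^2}$. This is at most $m^{-4}$ when $c_0$ is small.

Take a union bound over a $1/m$-net of the disc $|s|\le3\eps$, with at most $Cm^2$ points. With probability at least $1/2$, we have $[\zeta]_{\max}\le6$ and the conclusion holds on the net with $r/16$ in place of $r/8$. Along the segment from a net point to any $s$ within distance $1/m$, Lemma \ref{lem:stab}(d) gives $\|\partial_sh\|_\infty\le C\sqrt m$ as long as the path is in $\U$. So $h$ moves by at most $C/\sqrt m\le r/16$, and the path stays in $\U$.
\end{proof}

\emph{Construction of $\Psi_Z$.} Let $k=\lceil10\ln m\rceil$, so that $4^{-k}\le m^{-13}$. For $Z\in\U$, put $\bar h=\operatorname{Re}h(Z)$. For real $W$, let $\tilde h(W)$ be the real part of the Taylor polynomial of $h$ at $Z$ of degree $k$, evaluated at $W$. Let $\tilde\sigma$ act on each preactivation by the Taylor polynomial of $\sigma$ of degree $k$, centered at the corresponding entry of $\bar h$. By Cauchy's estimates,
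\begin{equation}\label{eq:taylor}
|\tilde\sigma-\sigma|\le C2^{-k}\quad\text{within distance $r/2$ of the center.}
\end{equation}
Put $\tilde x_i^{[0]}=x_i$ and $\tilde x_i^{[l]}=m^{-1/2}\sum_{j\le l}\beta_j\tilde\sigma(\tilde h_i^{[j]})$ for $l\ge1$. Let $\tilde X$ have columns $\tilde x_i^{[L]}$, and define
\[
\Psi_Z(W)=\sum_{l,i,j}\Big(\frac2r\big(\tilde h_i^{[l]}-\bar h_i^{[l]}\big)_j\Big)^{2k}+m^4\sum_{l,i}\big\|W^{[l]}\tilde x_i^{[l-1]}-\tilde h_i^{[l]}\big\|^2+\frac{\|P\tilde Xv\|^2}{\lambda_0}.
\]
This is a real polynomial in $W$ of degree at most $2k^2+2$, with coefficients continuous in $Z$.

\emph{Proof of (a).} If $\Psi_Z(W)\le0.41$, the first sum forces $\|\tilde h-\bar h\|_\infty\le r/2$, so \eqref{eq:taylor} applies. Put $e_l=\|\tilde x_i^{[l]}-x_i^{[l]}\|$. The second sum gives $\|\tilde h_i^{[l]}-h_i^{[l]}\|\le m^{-2}+\sqrt m\,\omega_le_{l-1}$. Hence $e_0=0$ and
\[
e_l\le e_{l-1}+C\beta_l\big(2^{-k}+m^{-2}+\omega_le_{l-1}\big).
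\]
By \eqref{eq:gron}, $e_L\le Cm^{-2}$. The last term of $\Psi_Z$ now gives
\[
\|PX(W)v\|\le\sqrt{0.41\lambda_0}+C\sqrt n\,m^{-2}\le0.65\sqrt{\lambda_0}.
\]

\emph{Proof of (b).} Work on the event of Lemma \ref{lem:disc}, and let $Z=W+\eps\zeta$. Then $\tilde h(W)$ is the real part of the Taylor polynomial of $s\mapsto h(W+s\zeta)$ at $s=\eps$, evaluated at $s=0$. This function is within $r/8$ of $h(W)$ on the disc $|s-\eps|\le2\eps$. Cauchy's estimates give
\[
\|\tilde h(W)-h(W)\|_\infty\le2^{-k}r/8,\qquad\text{and so}\qquad\|\tilde h(W)-\bar h\|_\infty\le r/4.
\]
The first sum in $\Psi_Z(W)$ is thus at most $m^54^{-k}$. By \eqref{eq:taylor} and $\sum_l\beta_l\le C$, we have $\|\tilde x_i^{[l]}-x_i^{[l]}\|\le C2^{-k}$. Each norm in the second sum is then at most $C\sqrt m\,2^{-k}$, so that term is at most $Cm^94^{-k}$. The last term is at most $(0.63+C\sqrt m\,2^{-k})^2$. For $m\ge C$ the total is less than $0.41$.\qed

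\section{Proofs of the Main Results}
\begin{proof}[Proof of Theorem \ref{thm:ball}]
The hypothesis implies that $m\ge C$, $\rho\le\sqrt m$ and $n/\lambda_0\le m$. In particular, any error of size $C\sqrt n/m$ is at most $0.005\sqrt{\lambda_0}$.

\emph{Case 1: $L\le m^3$.} We show that, with the stated probability,
\begin{equation}\label{eq:goal}
\|PX(W)v\|\ge0.62\sqrt{\lambda_0}\qquad\text{for all }W\in\Ball(W_0,\rho)\text{ and all unit }v.
\end{equation}
Fix a unit $v$. Let $\mathcal A_v$ be the event that $[W_0]_{\max}\le3$ and some $W\in\Ball(W_0,\rho)$ has $\|PX(W)v\|\le0.63\sqrt{\lambda_0}$. With the notation of Proposition \ref{prop:cert}, define the open set
\[
\mathcal E=\Big\{(W_0,Z):\ Z\in\U,\ \min_{\Ball(W_0,\rho)}\Psi_Z<0.41\Big\}.
\]

Fix $W_0\in\mathcal A_v$ and a corresponding $W$. Then $[W]_{\max}\le4$, and Proposition \ref{prop:cert}(b) gives $\Prob_\zeta((W_0,W+\eps\zeta)\in\mathcal E)\ge1/2$. The density of the law of $W+\eps\zeta$ with respect to that of $W_0+\eps\zeta$ has second moment $\exp(\|W-W_0\|_\F^2/\eps^2)$. By the Cauchy--Schwarz inequality, $\Prob_\zeta((W_0,W_0+\eps\zeta)\in\mathcal E)\ge\frac14e^{-\rho^2/\eps^2}$. Integrating over $W_0$ gives
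\begin{equation}\label{eq:change}
\Prob(\mathcal A_v)\le4e^{\rho^2/\eps^2}\,\Prob\big((W_0,Z)\in\mathcal E\big),\qquad Z=W_0+\eps\zeta,
\end{equation}
where $\zeta$ is independent of $W_0$.

Put $W_c=\operatorname{Re}Z/(1+\eps^2)$ and $\eps'=\eps/\sqrt{1+\eps^2}$. Then $W_0=W_c+\eps'g$, where $g$ is standard Gaussian and independent of $Z$. Conditionally on $Z\in\U$, apply Proposition \ref{prop:slice} to $g\mapsto\Psi_Z(W_c+\eps'g)$, with radius $\rho/\eps'$ and $D\le C\ln^2m$. Together with \eqref{eq:change}, this gives, for every $J$,
\begin{equation}\label{eq:Av}
\Prob(\mathcal A_v)\le16\,e^{C\rho^2\ln^5m}\,(q+2^{-J}).
\end{equation}
Here $W_\tau=W_c+\eps'G\tau$, with $G$ independent of $Z$, and $q$ is the probability that $Z\in\U$ and $\Psi_Z(W_\tau)\le0.41$ for some $\tau\in S^J$.

Apply \eqref{eq:norms} to $W_c$, whose entries have variance less than one, and to $G\tau$ for $\tau$ in a $1/2$-net of $S^J$. Outside an event of probability $(1+5^{J+1})(n+L)e^{-m/2}$, we get $[W_c]_{\max}\le3$ and $\sup_\tau[G\tau]_{\max}\le6$. Then $[W_\tau]_{\max}\le4$ for all $\tau$.

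In that case, if $\Psi_Z(W_\tau)\le0.41$, then $\|PX(W_\tau)v\|\le0.65\sqrt{\lambda_0}$ by Proposition \ref{prop:cert}(a). Let $\tau'$ be the point nearest to $\tau$ in a fixed $1/m$-net of $S^J$. Lemma \ref{lem:stab}(a) gives $\|X(W_\tau)-X(W_{\tau'})\|\le C\sqrt n/m$, so $\|PX(W_{\tau'})v\|\le0.66\sqrt{\lambda_0}$. For each fixed $\tau'$, the weights $W_{\tau'}$ are standard Gaussian. Proposition \ref{prop:point} therefore yields
\[
q\le(1+5^{J+1})(n+L)e^{-m/2}+(3m)^{J+1}Le^{-cm/\kappa}.
\]
Choose $J=\lfloor c_1m/(\kappa\ln m)\rfloor$ with $c_1$ small. Since $L\le m^3$ and $m/\kappa\ge C\ln^6m$, we obtain $q+2^{-J}\le\exp(-cm/(\kappa\ln m))$.

Finally, suppose that $[W_0]_{\max}\le3$ and \eqref{eq:goal} fails. Since $\|X(W)\|\le C\sqrt n$ on the ball, $\mathcal A_v$ occurs for some $v$ in a fixed $1/m$-net of $S^{n-1}$. By \eqref{eq:norms} and \eqref{eq:Av}, the probability that \eqref{eq:goal} fails is at most
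\[
(n+L)e^{-m/2}+16\,(3m)^n\exp\Big(C\rho^2\ln^5m-\frac{cm}{\kappa\ln m}\Big).
\]
Under the hypothesis on $m$, this has the required form.

\emph{Case 2: $L>m^3$.} The first layer alone is a network of depth one with the same $\lambda_0$ and $\kappa$. By Case 1, \eqref{eq:goal} holds with the required probability for the matrix with columns $x_i^{[1]}(W)$. We claim that, with probability at least $1-e^{-cm}$,
\begin{equation}\label{eq:deep}
\big\|P\big(x_i^{[L]}(W)-x_i^{[1]}(W)\big)\big\|\le C/m\qquad\text{for all $i$ and all }W\in\Ball(W_0,\rho).
\end{equation}
This gives $\|PX(W)v\|\ge0.615\sqrt{\lambda_0}$ for all unit $v$, which suffices because $0.615^2>3/8$.

On the event $[W_0]_\av\le3$, Lemma \ref{lem:stab} provides constants $C_1,C_2$ with the following properties. First, $\|x_i^{[1]}(W)\|\le C_1$ on the ball. Second, if $\|u\|\le C_1$, then the layers $u_1=u,u_2,\dots,u_L$ in the computation of $\Phi_{W_0}(u)$ have norm at most $C_2$. Fix such a $u$ and a unit vector $e\in\R^M$. On this event,
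\[
\big\langle e,P(\Phi_{W_0}(u)-u)\big\rangle=\sum_{l=2}^L\mathbf 1_{\{\|u_{l-1}\|\le C_2\}}\frac{c_\res}{L\sqrt m}\big\langle e,P\sigma(W_0^{[l]}u_{l-1})\big\rangle.
\]
Given the earlier layers, each summand has mean zero, because $P$ annihilates constant vectors. It is also a $C/(L\sqrt m)$-Lipschitz function of $W_0^{[l]}$. The sum is therefore sub-Gaussian with variance parameter $C/(Lm)\le Cm^{-4}$, and it exceeds $1/m$ with probability at most $e^{-cm^2}$.

Take a union bound over $u$ in a $1/m$-net of $\Ball(0,C_1)$ and $e$ in a $1/2$-net of $S^{M-1}$. There are at most $(Cm)^m$ pairs. With probability at least $1-e^{-cm}$, we get $[W_0]_\av\le3$ and $\|P(\Phi_{W_0}(u)-u)\|\le2/m$ on the net. By Lemma \ref{lem:stab}(b), passing to an arbitrary $u\in\Ball(0,C_1)$ and $W\in\Ball(W_0,\rho)$ costs at most $C/m+C/\sqrt L$. This proves \eqref{eq:deep}.
\end{proof}

In the remaining proofs, put $\mu=3\lambda_0/(4n)$. If $[W_0]_\av\le3$, then $\|X(W_0)\|_\F\le C\sqrt n$. Gaussian concentration in $a_0$ and \eqref{eq:norms} show that, with probability at least $1-\delta/4-(n+2)e^{-m/4}$,
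\begin{equation}\label{eq:init}
[W_0]_\av\le3,\qquad\|a_0\|\le2\sqrt m,\qquad\|f(\theta_0)\|^2\le Cn\ln(2/\delta).
\end{equation}
This event does not depend on the labels, and on it $R_S(\theta_0)\le A:=C\ln(2/\delta)$.

\begin{proof}[Proof of Theorem \ref{thm:flow}]
Apply Theorem \ref{thm:ball} with $\rho=3\sqrt{A/\mu}$. By \eqref{eq:width}, its conclusion and \eqref{eq:init} hold together with probability at least $1-\delta$. By \eqref{eq:PL}, we then have $\|\nabla R_S\|^2\ge\mu R_S$ on $\Ball(\theta_0,\rho)$. As long as the flow stays in this ball and the risk is positive,
\[
\partial_tR_S\le-\mu R_S,\qquad-\partial_t\sqrt{R_S}=\frac{\|\nabla R_S\|^2}{2\sqrt{R_S}}\ge\frac{\sqrt\mu}2\|\partial_t\theta_t\|.
\]
The length of the trajectory is thus at most $2\sqrt{A/\mu}<\rho$. So the flow never leaves the ball, it converges, and \eqref{eq:decay} holds for all $t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
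Proposition \ref{prop:kappa}(i), with exponent $\gamma/2$, gives $\kappa n/\lambda_0\le C_\gamma m^{1-2c_\gamma}$, where $c_\gamma=\gamma/(4+4\gamma)$. Hence \eqref{eq:width} holds with $\delta=\exp(-m^{c_\gamma})$ once $m$ is large in terms of $\gamma$. The other two statements follow from parts (iii) and (ii) of that proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sgd}]
Let $\rho=K\sqrt{n/\lambda_0}$, where $K\ge2$ will depend only on $\sigma$ and $\delta$. For $C_\delta$ large, $\rho\le\sqrt m$, and both \eqref{eq:init} and the conclusion of Theorem \ref{thm:ball} hold with probability at least $1-\delta/2$. Fix such a $\theta_0$. Lemma \ref{lem:stab} gives $\|\nabla f_i\|,\|\nabla^2f_i\|\le C$ on $\Ball(\theta_0,\rho)$. Expanding the square in $R_S$, we find that any two points $\theta$ and $\theta+\Delta$ of this ball satisfy
\begin{equation}\label{eq:smooth}
R_S(\theta+\Delta)\le R_S(\theta)+\langle\nabla R_S(\theta),\Delta\rangle+C\big(1+\sqrt{R_S(\theta)}\big)\|\Delta\|^2.
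\end{equation}

Write $R_k=R_S(\theta_k)$ and $d_k=\nabla R_S(\theta_k)$, and let $\E_k$ be expectation given the past. Let $T$ be the first $k$ with $R_k>8A/\delta$ or $\|\theta_k-\theta_0\|>\rho/2$. For $k<T$ and $c_\delta$ small, $\eta\|g_k\|\le C\eta\sqrt{nR_k}\le\sqrt n\le\rho/2$, so $\theta_{k+1}$ is in the ball. Moreover $\E_kg_k=d_k$ and
\[
\E_k\|g_k-d_k\|^2\le CR_k/B\le C\|d_k\|^2/(B\mu).
\]
By \eqref{eq:smooth} and the bound on $\eta$,
\begin{equation}\label{eq:descent}
\E_kR_{k+1}\le R_k-\frac\eta2\|d_k\|^2\le\Big(1-\frac{\eta\mu}2\Big)R_k\qquad(k<T).
\end{equation}
Thus $(1-\eta\mu/2)^{-(k\wedge T)}R_{k\wedge T}$ is a nonnegative supermartingale. With probability at least $1-\delta/8$, it never exceeds $8R_0/\delta$.

Jensen's inequality and \eqref{eq:descent} give $\E_k\sqrt{R_{k+1}}\le\sqrt{R_k}-\frac14\eta\sqrt\mu\,\|d_k\|$ for $k<T$. Summing this inequality and \eqref{eq:descent} over $k$, we obtain
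\[
\E\sum_{k<T}\eta\|d_k\|\le4\sqrt{A/\mu},\qquad\E\sum_{k<T}\eta^2\|g_k-d_k\|^2\le\frac{C\eta A}{B\mu}\le CA.
\]
By Doob's $L^2$ inequality, $\E\sup_k\|\theta_{k\wedge T}-\theta_0\|\le C\sqrt{An/\lambda_0}$. If $K$ is a large multiple of $\sqrt A/\delta$, this supremum is at most $\rho/2$ with probability at least $1-\delta/8$. When both events occur, $T=\infty$ and the stated bound holds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $d=\lceil n^{\gamma/2}\rceil$. Two independent uniform points of $S^{d-1}$ have inner product larger than $t$ in modulus with probability at most $2e^{-dt^2/2}$. By a union bound, there are $n$ unit inputs with $|\langle x_i,x_j\rangle|\le n^{-\gamma/5}$ for $i\ne j$. Proposition \ref{prop:kappa}(ii) gives the bounds on $\lambda_0$ and $\kappa$.

The event \eqref{eq:init} with $\delta=1/2$ has probability at least $3/4$. Fix $\theta_0$ in this event. For all labels and all $t\le n^2$,
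\[
\|\theta_t-\theta_0\|^2\le t\int_0^t\|\nabla R_S(\theta_s)\|^2ds\le tR_S(\theta_0)\le Cn^2.
\]
On $\Ball(\theta_0,Cn)$ we have $\|a\|,\|x_i^{[1]}\|\le Cn$ and $L^{-1}\sum_{l\ge2}\omega_l^2\le16$. By Lemma \ref{lem:stab}(b), resetting $W^{[2]},\dots,W^{[L]}$ to their initial values changes each output by at most $Cn^3/\sqrt L\le Cn^{-1/2}$.

After this reset, each output is a $Cn$-Lipschitz function of $(W^{[1]},a)$ on a ball of radius $Cn$ in $\R^{m(d+1)}$. Hence $f(\theta_t)$ lies within $\sqrt n/4$ of a set $\mathcal Y$ that does not depend on the labels and has at most $(Cn^2)^{m(d+1)}=e^{o(n)}$ points.

Let $y$ be uniform on $\{\pm1\}^n$. If $\|y-u\|\le\sqrt n/2$ for a given $u$, then at most $n/4$ signs of $y$ differ from those of $u$. By Hoeffding's inequality, this has probability at most $e^{-n/8}$. With probability $1-o(1)$, therefore, $y$ is at distance more than $\sqrt n/2$ from $\mathcal Y$. Then $\|f(\theta_t)-y\|\ge\sqrt n/4$, that is, $R_S(\theta_t)\ge1/32$, for all $t\le n^2$. By Fubini's theorem, some fixed $y$ has the stated properties with probability at least $1/2$ over $\theta_0$.
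\end{proof}

\end{document}
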